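# The Price of Fixing Services at Opening in Online Non-metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Installation Costs, Online Set Cover, Competitive Analysis, Locally Decodable Codes.

**Abstract:** Markarian (2021) gave an $O(\log m\log(nk))$ competitive ratio for online non-metric facility location with service installation costs, with $m$ locations, $k$ services, and $n$ requests. That algorithm adds services to open facilities. We study the multi-commodity model, in which services are fixed at opening. Let $\Lambda=\sqrt{k\log m}+\log m$. We prove a lower bound of $\Omega(\Lambda\log(nk))$ for randomized algorithms, already for identical linear costs. It is unconditional when $m$ and $n$ are polynomially related and $k\le 2^{(\log\log n)^{O(1)}}$. For polynomial-time algorithms it extends to polynomially many services, unless NP $\subseteq$ BPP. We give a matching algorithm for all monotone subadditive costs, and a polynomial-time version for linear costs and $k\le m^{O(1)}$. With one service, our construction gives an unconditional $\Omega(\log m\log n)$ lower bound for online set cover with polynomially related $m$ and $n$. This removes the $\log\log$ loss from the best previous deterministic and randomized bounds.

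## 1 INTRODUCTION

A provider who launches a virtual machine must decide which services to build into it. If the machine can be extended later, this decision can wait for the demand. If it cannot, the provider must guess both where a machine will be needed and what it will be asked to do. We measure how these two kinds of uncertainty combine.

Markarian (2021) introduced the non-metric *Online Facility Location with Service Installation Costs* problem (OFL-SIC). That paper identifies it with the linear-cost case of the *Online Multi-Commodity Facility Location* problem (OMCFL) of Castenow *et al.* (2020), and asks for results on more general costs. There is, however, a difference between the two models. The algorithm for OFL-SIC may install a service at an open facility for the installation cost alone, whereas in OMCFL the services of a facility never change. We reserve the name OFL-SIC for the model that allows later installation.

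**Definition 1.** (Non-metric OMCFL) *There are $m\ge2$ locations and a set $S$ of $k$ services. Each location $i$ has a known monotone subadditive cost function $f_i$, positive on nonempty subsets of $S$. A facility is a pair $(i,\sigma)$ with $\emptyset\ne\sigma\subseteq S$. It costs $f_i(\sigma)$ to open and offers exactly the services in $\sigma$. Several facilities may share a location.*

*Requests $r=1,\dots,n$ arrive one at a time. Each reveals a nonempty set $S_r\subseteq S$ and distances $d_{ri}\in[0,\infty]$, not all infinite. It must be connected at once and irrevocably to open facilities that together offer $S_r$, at cost $d_{ri}$ for each facility used at location $i$. The total opening and connecting cost is to be minimized.*

*The costs are linear if $f_i(\sigma)=o_i+\sum_{s\in\sigma}c_{is}$ with $o_i,c_{is}\ge0$.*

For linear costs, the two models have the same offline optimum. We show that their competitive ratios differ by a factor of order $1+\sqrt{k/\log m}$, in the parameter ranges given next.

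## 2 OUR CONTRIBUTION

An algorithm is $R$-competitive if its expected cost on every fixed input is at most $R\cdot Opt$, where $Opt$ is the offline optimum. We write $\log$ for $\log_2$ and put
$$\Lambda=\sqrt{k\log m}+\log m .$$

Our main result is a lower bound for identical linear costs and single-service requests. Fix constants $0<\varepsilon\le1$ and $C\ge1$, and let $n^\varepsilon\le m\le2^{n^{1/4}}$. Every randomized algorithm, whatever its running time, has ratio

- $\Omega(\Lambda\log(nk))$ if $k\le 2^{(\log\log n)^C}\log m$;
- $\Omega(\sqrt{k\log m\log n}+\log m\log n)$ for every $k\le n$.

This is Theorem 1. For polynomial-time algorithms and $n=km$, the first bound extends to polynomially bounded $k$ unless NP $\subseteq$ BPP (Theorem 2).

The case $k=1$ gives the tight bound $\Omega(\log m\log n)$ for the *Online Set Cover* problem (OSC) with polynomially related $m$ and $n$. It also removes the complexity assumption from the lower bound for OFL-SIC, when $m$ and $nk$ are polynomially related and $n\ge\log^2m$ (Corollary 1).

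We then show that $\Lambda\log(nk)$ is the right order. We give an $O(\Lambda\log(nk))$-competitive algorithm for all parameters and all monotone subadditive costs, with no bound on running time (Theorem 3). This answers Markarian's question on general costs in the non-metric case. For linear costs and $k\le m^{O(1)}$, we obtain the same ratio in polynomial time (Theorem 4).

**Outline.** Section 3 reviews earlier work, and Section 4 proves the lower bounds. The algorithms are described in Section 5 and analyzed in Section 6. Section 7 states what remains open.

## 3 RELATED WORK

In the offline setting, service installation costs were introduced by Shmoys *et al.* (2004). Multi-commodity costs were studied by Ravi and Sinha (2010), and without the metric assumption by Fleischer *et al.* (2006).

In the online setting, Castenow *et al.* (2020) proved a lower bound of $\Omega(\sqrt k+\log n/\log\log n)$ for metric OMCFL. They gave an $O(\sqrt k\log n/\log\log n)$-competitive metric algorithm, assuming that the full set of services has the least cost per service.

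Alon *et al.* (2006, 2009) obtained $O(\log m\log n)$ for non-metric facility location and for OSC. For deterministic OSC algorithms they proved a lower bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$. Korman (2005) proved $\Omega(\log m\log n)$ for polynomial-time algorithms unless NP $\subseteq$ BPP. For unrestricted randomized algorithms, Doron-Arad and Naor (2026) proved $\Omega(\sqrt m)$ using exponentially many elements. Levin (2026) then proved $\Omega(\log m\log n/(\log\log m+\log\log n))$ for $\log^2n\le m\le2^n$, a wider range than ours. For non-metric OMCFL, these results give only the sum of $\sqrt k$ and a set cover bound.

Our lower bounds combine the random services of Castenow *et al.* with the binary-tree amplification of Korman, also used by Levin. Hoppenworth *et al.* (2026) hid the optimum of online directed Steiner network in a codeword whose information is revealed gradually. We use that idea with matching vector codes (Efremenko, 2012; Dvir *et al.*, 2011), whose constant number of queries lets us avoid a $\log\log$ loss. Our elements are modeled on the standard integrality gap example for set cover (Vazirani, 2001).

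Our algorithm uses the approximation of norms by polynomials of Barvinok (2003), which we derive by the design argument of Kiefer and Wolfowitz (1960). It also uses a greedy extraction of large sets, in the spirit of Jia *et al.* (2005), and a convex potential, as in Azar *et al.* (2016).

## 4 LOWER BOUND

In this section, we reduce from a repeated form of OSC and then construct hard instances of it.

**Definition 2.** (Repeated Set Cover) *A game consists of $m_0$ sets and a random sequence of $T$ episodes, each a sequence of elements. In every outcome, some $q$ sets, called the hidden cover, cover all episodes. A player starts each episode with no sets but remembers the past. It may add sets at any time and must cover each element on arrival. We write $Z_t$ for its collection at the end of episode $t$.*

**The Reduction.** Given integers $h,g\ge1$, let
$$b=\Big\lceil\sqrt{k/(hg)}\Big\rceil,\qquad T=hgb,$$
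so that
$$\max\{hg,\sqrt{khg}\}\le T\le hg+\sqrt{khg}.\tag{1}$$
Take a game with $T$ episodes. Create a location $(z,A)$ for every $z\in\{0,1\}^h$ and every set $A$ of the game. Each location has the linear cost
$$f(\sigma)=1+2b|\sigma|/k .$$

Draw $z^*\in\{0,1\}^h$ and $s_1,\dots,s_T\in S$ uniformly, independently of each other and of the game. Divide the episodes into $h$ *phases* of $gb$ consecutive episodes. A location $(z,A)$ is *alive* in phase $i$ if $z$ agrees with $z^*$ in the first $i$ bits. Each element of episode $t$ becomes a request for $\{s_t\}$. Its distance is $0$ to the alive locations $(z,A)$ for which $A$ contains the element, and $\infty$ to all others.

**Observation 1.** *In every outcome, $Opt\le9q$. Hence an $R$-competitive algorithm has expected cost at most $9Rq$.*

*Proof.* For each $A$ in the hidden cover, open a facility at $(z^*,A)$ offering $\{s_1,\dots,s_T\}$. If $k\le hg$, then $b=1$ and each facility costs at most $3$. Otherwise $b\le2\sqrt{k/(hg)}$, and each costs at most $1+2hgb^2/k\le9$. □

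Call a facility *useful* in episode $t$ if it is open by the end of that episode, is alive in it, and offers $s_t$. Consider a facility with service set $\sigma$ and condition on the history up to its opening. The later services and the later bits of $z^*$ are still uniform and independent. So for any subsequent episode $t$ that lies $\delta\ge0$ phases after the opening,
$$\Pr[\text{the facility is useful in episode }t]\le2^{-\delta}|\sigma|/k.\tag{2}$$

**Observation 2.** *If $g=1$, an $R$-competitive algorithm yields a player with $\sum_t\mathbb E|Z_t|\le9Rq$.*

*Proof.* The player draws $z^*$ and the services and simulates the algorithm. During episode $t$, it holds every set $A$ such that an open facility at some alive location $(z,A)$ offers $s_t$. This collection only grows during the episode, and it covers each element on arrival.

The size of $Z_t$ is at most the number of facilities useful in episode $t$. By (2), the expected number of episodes in which a facility is useful, including the one in which it opens, is at most
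$$1+b\,\frac{|\sigma|}{k}\sum_{\delta\ge0}2^{-\delta}=f(\sigma).$$
Sum over the opened facilities and apply Observation 1. □

**A Game from a Code.** We need one hidden cover that stays hard to imitate over many episodes. We use the following theorem of Grolmusz (2000). If $M$ is a product of $\ell\ge2$ distinct primes, there is $c_M>0$ such that, for all large $d$, there are $a_1,\dots,a_K\in\mathbb Z_M^d$ with
$$\langle a_i,a_j\rangle=0\iff i=j,\qquad K\ge\exp\!\Big(c_M\frac{(\log d)^\ell}{(\log\log d)^{\ell-1}}\Big).\tag{3}$$

Take $M$ odd, and fix a finite field $\mathbb F$ of characteristic $2$ with an element $\omega$ of order $M$. For integers $w,J\ge1$, let
$$U=\mathbb Z_M^d,\qquad q=|U|,\qquad W=\mathbb F^w .$$
The sets of the game are the tuples $(u,v_1,\dots,v_J)\in U\times W^J$.

Draw independent uniform *messages* $x_{lj}\in W$ for $l\le J$ and $j\le K$, and put
$$P_l(u)=\sum_{j=1}^K\omega^{\langle a_j,u\rangle}x_{lj}.$$
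The hidden cover consists of the $q$ sets $(u,P_1(u),\dots,P_J(u))$.

A *$j$-line* is a coset in $U$ of the subgroup generated by $a_j$. The $j$-lines partition $U$ into at least $q/M$ parts. The sum $\sum_{\tau=0}^{M-1}\omega^{\tau\langle a_i,a_j\rangle}$ vanishes for $i\ne j$, and for $i=j$ it equals $M$, which is $1$ in $\mathbb F$. Therefore
$$\sum_{\tau=0}^{M-1}P_l(u+\tau a_j)=\omega^{\langle a_j,u\rangle}x_{lj}.\tag{4}$$

For each of the $JK$ pairs $(l,j)$ we define a *round*. It presents, in a fixed order, one element for every $j$-line $\Gamma$ and every linear map $\varphi:W\to\mathbb F$ with $\varphi(x_{lj})\ne0$. This element belongs exactly to the sets with
$$u\in\Gamma\quad\text{and}\quad\varphi(v_l)\ne0.$$
A round has at most $q|W|$ elements. Applying $\varphi$ to (4) shows that the hidden cover covers all of them.

**Observation 3.** *Let $X$ and $Y$ be random collections of sets. If $X$ is independent of $x_{lj}$ and $X\cup Y$ covers round $(l,j)$, then*
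$$\mathbb E|Y|+\frac{\mathbb E|X|}{2w}\ge\frac q{2M}.$$

*Proof.* Condition on $X$. At least $q/M-|X|/w$ of the $j$-lines carry fewer than $w$ sets of $X$. On such a line, the vectors $v_l$ of those sets span a proper subspace of $W$. With probability at least $1/2$, the message $x_{lj}$ lies outside this subspace. In that case some $\varphi$ vanishes on the subspace but not on $x_{lj}$. The corresponding element is presented and is missed by $X$, so $Y$ contains a set on that line. Since the lines are disjoint, these contributions add. □

**Observation 4.** *Suppose that an algorithm is $R$-competitive on the instances built from these rounds.*

*(a) If $g=1$ and $Tw\le JK$, then $R\ge Tw/(27M)$. The instance presents $Tw$ rounds.*

*(b) If $g=w$ and $hw\le JK$, then $R\ge T/(18M)$. The instance presents $T$ rounds, counting repetitions.*

*Proof.* (a) Let every episode consist of $w$ rounds not used before. The collection held just before a round is independent of that round's message. Apply Observation 3 to each round of episode $t$, with $X$ this collection and $Y$ the sets added during the round. Summing gives
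$$\mathbb E|Z_t|+\tfrac12\mathbb E|Z_t|\ge\frac{wq}{2M}.$$
Thus $\mathbb E|Z_t|\ge wq/(3M)$ for every $t$, and Observation 2 gives the claim.

(b) Divide the episodes into $hw$ blocks of $b$ consecutive episodes. Give each block its own round, and present that round in every episode of the block.

Consider the facilities useful in episode $t$. Let $X_t$ consist of the sets $A$ of those opened before the block of $t$, and $Y_t$ of those opened within it. The collection $X_t$ is determined by earlier messages, $z^*$, the services, and the algorithm's coins. Hence Observation 3 applies to $X_t$ and $Y_t$.

By (2), a facility contributes in expectation to at most $1+b|\sigma|/k$ of the $Y_t$ and at most $2wb|\sigma|/k$ of the $X_t$. Its expected contribution to $\sum_t(|Y_t|+|X_t|/(2w))$ is therefore at most $f(\sigma)$. By Observation 1, $Tq/(2M)\le9Rq$. □

**Choice of Parameters.** Fix $0<\varepsilon\le1$ and $C\ge1$. Let $n$ be large and $n^\varepsilon\le m\le2^{n^{1/4}}$. Let $M$ be a fixed product of more than $C$ distinct odd primes. Choose $d$ and $w$ as large as possible subject to $q,|W|\le n^{\varepsilon/8}$, and set
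$$h=\lfloor\tfrac12\log m\rfloor,\qquad J=\Big\lfloor\frac{\log m}{\varepsilon\log n}\Big\rfloor\ge1 .$$
There are $2^hq|W|^J\le m$ locations, and a round has at most $n^{1/4}$ elements. Moreover, $d,w=\Theta(\log n)$ and $hw/J=O(\log^2n)$. By (3), $K\ge2^{(\log\log n)^C}\log^3n$ for large $n$.

Suppose $k\le2^{(\log\log n)^C}\log m$, and take $g=1$. Then $b=O(2^{(\log\log n)^C})$, so $Tw=bhw\le JK$. Also $Tw\le n^{1/4+o(1)}$, so there are at most $n$ requests. Observation 4(a) applies, and $\log(nk)\le2\log n$.

Suppose instead only that $k\le n$, and take $g=w$. Then $hw\le JK$, and $T\le n^{5/8+o(1)}$ by (1). Again there are at most $n$ requests, and Observation 4(b) applies.

Unreachable locations and repeated requests can pad the instances to the stated sizes. With (1), we obtain the following.

**Theorem 1.** (Unconditional Lower Bound) *Fix $0<\varepsilon\le1$ and $C\ge1$. Let $n$ be sufficiently large and $n^\varepsilon\le m\le2^{n^{1/4}}$. Even with identical linear costs and single-service requests, every randomized algorithm for non-metric OMCFL has competitive ratio*

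*(a) $\Omega(\Lambda\log(nk))$ if $k\le2^{(\log\log n)^C}\log m$;*

*(b) $\Omega(\sqrt{k\log m\log n}+\log m\log n)$ if $k\le n$.*

*The implied constants depend only on $\varepsilon$ and $C$.*

**Corollary 1.** *The following hold for randomized algorithms of unlimited running time.*

*(a) Unweighted OSC with $m$ sets and $n$ elements has ratio $\Omega(\log m\log n)$ when $m$ and $n$ are polynomially related, even if the set system is known in advance.*

*(b) OFL-SIC has ratio $\Omega(\log m\log(nk))$ when $m$ and $nk$ are polynomially related and $n\ge\log^2m$.*

*Proof.* (a) Replace both $m$ and $n$ by their minimum and apply Theorem 1(a) with $k=1$. All facilities have the same cost, so the instance is one of unweighted OSC. A possible request is specified by a prefix of $z^*$, one of the $w$ rounds of that phase, a line, and a linear map. There are at most $2^{h+1}wn^{1/4}\le n$ possibilities, and they can all be announced in advance.

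(b) We use the two reductions of Markarian (2021). If $n\ge k$, use one service and part (a). Otherwise apply (a) with both parameters equal to $\min\{m,k\}$. Turn sets into facilities of opening cost $1$ and elements into services, with all distances $0$. Installation is free if the set contains the element and has infinite cost otherwise. The proof of Observation 4(a) is unchanged if each round arrives all at once. So each round can be one request, and $hw\le\log^2m$ requests suffice. □

**Polynomial-time Algorithms.** For some $\gamma>0$, the following is NP-hard (Raz and Safra, 1997; see also Dinur and Steurer, 2014). Given $N$ sets covering at most $N$ elements and an integer $q$, distinguish whether $q$ sets suffice or every cover has more than $\gamma q\log N$ sets.

Apply the reduction with $g=1$, $h=\lceil\log N\rceil$, $m=2^hN$, and $k=k(m)\le m^{O(1)}$. Let every episode present all elements. There are at most $TN\le km$ requests, and the player of Observation 2 runs in polynomial time if the algorithm does.

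Every $Z_t$ is a cover. If $q$ sets suffice, Observation 2 and Markov's inequality show that $\min_t|Z_t|\le18Rq/T$ with probability at least $1/2$. So if $R\le\gamma T\log N/18$ for all large $N$, then NP $\subseteq$ BPP. Since $T=\Theta(\Lambda)$ and $\log(k^2m)=\Theta(\log N)$, we obtain the following.

**Theorem 2.** (Polynomial-time Lower Bound) *Let $k=k(m)$ be polynomially bounded and computable in time polynomial in $m$, and let $n=km$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm for non-metric OMCFL has ratio $o(\Lambda\log(nk))$, even with identical linear costs.*

## 5 ONLINE ALGORITHM

In this section, we describe the algorithm for general costs and then its polynomial-time version.

For a facility $a=(i,\sigma)$, write $f_a=f_i(\sigma)$, $d_{ra}=d_{ri}$, and $\sigma_a=\sigma$. For $\xi\in\mathbb R^S$, write $\xi(\sigma)=\sum_{s\in\sigma}\xi_s$. A *fractional solution* consists of numbers $y_{ra}\ge0$, zero when $d_{ra}=\infty$, such that
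$$\sum_{a:\,s\in\sigma_a}y_{ra}\ge1\qquad\text{for all }r\text{ and }s\in S_r.\tag{5}$$
Its cost is $\sum_af_a\max_ry_{ra}+\sum_{r,a}d_{ra}y_{ra}$. Put
$$p=2\lceil\log m\rceil,\qquad\rho=\sqrt{kp}+p=\Theta(\Lambda).$$

**Distributions $\nu_i$.** Fix a location $i$. For nonempty $\sigma$, let $g_\sigma=(\mathbf 1_\sigma/f_i(\sigma))^{\otimes p/2}$, and let $V$ be the span of these tensors. Choose a probability distribution $\nu_i$ maximizing the determinant of
$$G=\sum_\sigma\nu_i(\sigma)g_\sigma g_\sigma^{\top}$$
as an operator on $V$.

**Epochs and Cores.** Let $B$ be the least integer power of two that is at least the optimum of the requests seen so far, including the current one. An *epoch* is a maximal run of requests with the same $B$. Its *scales* are $B,B/2,\dots,B/2^{p/2}$. There are at most $p$ of them, and the smallest is at most $B/m$.

For each location $i$ and scale $\kappa$, build a *core* $Q$ as follows. Start with $Q=\emptyset$. While some $\sigma$ has $f_i(\sigma)\le\kappa$ and $|\sigma\setminus Q|>\rho$, add $\sigma$ to $Q$. There are at most $k/\rho$ additions. With the convention $f_i(\emptyset)=0$, subadditivity gives
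$$f_i(Q)\le\kappa k/\rho,\qquad|\sigma\setminus Q|\le\rho\ \text{ whenever }f_i(\sigma)\le\kappa.\tag{6}$$

**Potential.** In the current epoch, give $a=(i,\sigma)$ the weight
$$\mu_a=\frac1{2m}\Big(\nu_i(\sigma)+\frac1p\,\mathbf 1[\sigma\text{ is a core of }i]\Big).$$
The weights sum to at most $1$. Each facility has a load $H_a$, reset to $0$ at the start of an epoch. Define
$$\psi(H)=\Big(\sum_a\mu_a\Big(\frac{H_a}{pf_a}\Big)^p\Big)^{1/p},\qquad\Phi(H)=\rho B\,\psi(H)^p,$$
$$z_a=\frac{\partial\Phi}{\partial H_a}=\frac{\rho B\mu_a}{f_a}\Big(\frac{H_a}{pf_a}\Big)^{p-1}.$$

**Thresholds.** Each facility $a$ receives one independent uniform threshold $\theta_a\in[0,1]$, kept throughout. Let $\lambda_r=\lceil\ln(2kr^2)\rceil$.

**Online Algorithm for Non-metric OMCFL.** When request $r$ arrives:

1. Choose $\alpha_r\in\mathbb R_{\ge0}^S$, supported on $S_r$, to maximize
$$\alpha_r(S)-\Phi(H+\beta),\qquad\text{where }\beta_a=(\alpha_r(\sigma_a)-d_{ra})^+.$$
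Replace $H$ by $H+\beta$, and compute the numbers $y_{ra}$ of Lemma 2.
2. Connect $r$ to every facility $a$ with $\theta_a<\lambda_ry_{ra}$, opening it if necessary.
3. For each $s\in S_r$ still unserved, connect $r$ to a facility $(i,\{s\})$ minimizing $f_i(\{s\})+d_{ri}$, opening it if necessary.

**Remark.** The thresholds must be independent across facilities. Markarian (2021) uses one threshold for all edges, which does not justify the product formula in that analysis. If $m$ facilities each carry fraction $1/m$, that rounding buys none of them with probability $1-O(\log(nk)/m)$. Giving each facility its own threshold, shared by its edges, repairs this step.

**Polynomial-time Version for Linear Costs.** Here we restrict Step 1 to a list $\mathcal L$ of facilities, drawn in advance. Let $L=\lceil\log(mk)\rceil$ and $D=\lceil\sqrt{k/L}\rceil$. Partition $S$ into at most $D$ groups of size at most $DL$. The scales of location $i$ are now the powers of two that lie in $[f_i(\{s\}),2kf_i(\{s\}))$ for some $s$. There are at most $2k^2$ of them, each at least $o_i$.

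For every location $i$, scale $\kappa$, and group, draw $\lceil2e^L\ln(2k^3m2^k)\rceil$ independent subsets of the group. Each includes service $s$ independently with probability $\min\{1,\kappa/(DLc_{is})\}$, read as $1$ if $c_{is}=0$. Put a nonempty sample $\sigma$ into $\mathcal L$, as the facility $(i,\sigma)$, if $f_i(\sigma)\le6\kappa$. Add all single-service facilities. Then $|\mathcal L|=(mk)^{O(1)}$.

On this list we use the multiplicative updates of Alon *et al.* (2006). Keep a variable $z_a$ of price $f_a$ and, for each finite $d_{ra}$, a variable $y'_{ra}$ of price $d_{ra}$. Variables of price zero start at $1$, and the others at $0$. Step 1 becomes:

1′. While $y_{ra}=\min\{z_a,y'_{ra}\}$ violates (5) for some $s\in S_r$, do the following. For each $a\in\mathcal L$ at finite distance that offers $s$, select the smaller of its two variables. Let $\eta$ be the least selected price. Increase each selected variable $x$, of price $\pi$, by $(\eta/\pi)(x+1/|\mathcal L|)$.

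## 6 COMPETITIVE ANALYSIS

In this section, we bound the cost of the fractional solution and then the cost of rounding it. We first show that the single distribution $\nu_i$ controls every service set at location $i$.

**Lemma 1.** *For every $\xi\in\mathbb R_{\ge0}^S$ and nonempty $\sigma$,*
$$\frac{\xi(\sigma)}{f_i(\sigma)}\le\frac{3\rho}p\Big(\sum_\tau\nu_i(\tau)\Big(\frac{\xi(\tau)}{f_i(\tau)}\Big)^p\Big)^{1/p}.$$

*Proof.* Let $\Delta=\dim V$. The uniform distribution has positive determinant, so $G$ is positive definite on $V$. By maximality, the derivative of $\ln\det((1-t)G+tg_\sigma g_\sigma^\top)$ at $t=0$ is nonpositive. This says that $g_\sigma^\top G^{-1}g_\sigma\le\Delta$.

Let $v$ be the orthogonal projection of $\xi^{\otimes p/2}$ onto $V$. Then $\langle g_\tau,v\rangle^2=(\xi(\tau)/f_i(\tau))^p$ for all $\tau$. By Cauchy–Schwarz,
$$\langle g_\sigma,v\rangle^2\le\Delta\,v^\top Gv=\Delta\sum_\tau\nu_i(\tau)\langle g_\tau,v\rangle^2.$$
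Finally, $V$ consists of symmetric tensors, so $\Delta\le\binom{k+p/2}{p/2}\le(e(1+2k/p))^{p/2}$. Hence $\Delta^{1/p}\le3\rho/p$. □

**Fractional Cost in Step 1.**

**Lemma 2.** *The maximum in Step 1 exists. With $z_a$ evaluated after the update, there are $y_{ra}\in[0,z_a]$ satisfying (5) and*
$$\sum_ad_{ra}y_{ra}+\Phi(H+\beta)-\Phi(H)\le\alpha_r(S).$$

*Proof.* Lemma 1, applied to unit vectors, shows that at every location each service lies in a set of positive weight. Some location is at finite distance, and $p\ge2$. So the objective tends to $-\infty$ as $\alpha_r$ grows, and a maximum exists.

The objective is concave. Its optimality conditions give, for each $a$ at finite distance, a subgradient $t_a\in[0,1]$ of $x\mapsto x^+$ at $\alpha_r(\sigma_a)-d_{ra}$. These can be chosen so that $y_{ra}=t_az_a$ satisfies (5), with equality whenever $\alpha_{rs}>0$. Since $t_a(\alpha_r(\sigma_a)-d_{ra})=\beta_a$,
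$$\alpha_r(S)=\sum_ay_{ra}\alpha_r(\sigma_a)=\sum_ad_{ra}y_{ra}+\sum_az_a\beta_a.$$
By convexity, the last sum is at least $\Phi(H+\beta)-\Phi(H)$. □

**Lemma 3.** *The fractional cost of an epoch is $O(\rho B)$.*

*Proof.* All sums over $r$ range over the epoch, and $H,z,\psi$ denote final values. Let $A=\sum_r\alpha_r(S)$. Summing Lemma 2 gives
$$\sum_{r,a}d_{ra}y_{ra}+\rho B\psi^p\le A.\tag{7}$$

To bound $A$, take an offline solution of cost at most $B$ for these requests. By subadditivity, we may assume that it has at most one facility $(i,\sigma_i)$ at each location. Sums over $i$ below range over the locations it uses. Let $\kappa_i$ be the least scale that is at least $f_i(\sigma_i)$, and let $Q_i$ be the corresponding core. Since $\kappa_i\le2f_i(\sigma_i)+B/m$, we have $\sum_i\kappa_i\le3B$.

By (6), at most $\rho$ services of $\sigma_i$ lie outside $Q_i$. So if the offline solution connects $r$ to $i$,
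$$\alpha_r(\sigma_i)\le(\rho+1)d_{ri}+(\alpha_r(Q_i)-d_{ri})^++\sum_{s\in\sigma_i}(\alpha_{rs}-d_{ri})^+.$$
Define $\xi_i\in\mathbb R^S_{\ge0}$ by $\xi_{is}=\sum_r(\alpha_{rs}-d_{ri})^+$. The offline facilities serving $r$ cover $S_r$, so summing over all offline connections gives
$$A\le2\rho B+\sum_iH_{(i,Q_i)}+\sum_i\xi_i(\sigma_i),\tag{8}$$
where an empty core contributes $0$.

We bound the two sums using $(2m)^{1/p}\le2$ and $p^{1/p}\le3/2$. A nonempty core has weight at least $1/(2mp)$. By (6) and $pk\le\rho^2$,
$$H_{(i,Q_i)}\le3p\psi f_i(Q_i)\le3\rho\psi\kappa_i.$$
Next, the function $x\mapsto(x-d_{ri})^+$ is superadditive on $x\ge0$. Thus $\xi_i(\tau)\le H_{(i,\tau)}$ for every $\tau$. Since $\nu_i(\tau)\le2m\mu_{(i,\tau)}$, Lemma 1 yields
$$\xi_i(\sigma_i)\le6\rho\psi f_i(\sigma_i).$$
Substituting in (8), we get $A\le\rho B(2+15\psi)$.

With (7), this gives $\psi^p\le2+15\psi$. Hence $\psi^{p-1}\le17$ and $\psi\le17$. The fractional connecting cost is then at most $A\le257\rho B$. The values $z_a$ never decrease during the epoch. So, by Hölder's inequality, the fractional opening cost is at most
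$$\sum_af_az_a=\rho B\sum_a\mu_a\Big(\frac{H_a}{pf_a}\Big)^{p-1}\le\rho B\psi^{p-1}\le17\rho B.\qquad\square$$

The values of $B$ over all epochs sum to at most $4\,Opt$. The whole fractional solution therefore costs $O(\Lambda\cdot Opt)$.

**Cost in Steps 2 and 3.** Step 2 opens $a$ with probability at most $\lambda_n\max_ry_{ra}$, and connects $r$ to $a$ with probability at most $\lambda_ny_{ra}$. Its expected cost is at most $\lambda_n$ times the fractional cost.

By independence and (5), service $s$ of request $r$ reaches Step 3 with probability
$$\prod_{a:\,s\in\sigma_a}(1-\lambda_ry_{ra})^+\le e^{-\lambda_r}\le\frac1{2kr^2}.$$
Serving it there costs at most $Opt$, because the $f_i$ are monotone. So Step 3 has expected cost at most $Opt\sum_r1/(2r^2)<Opt$. We obtain the following.

**Theorem 3.** (Upper Bound) *For all monotone subadditive costs and all $m\ge2$, $k$, and $n$, non-metric OMCFL has a randomized $O(\Lambda\log(nk))$-competitive algorithm, with no bound on running time.*

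**Fractional Cost in Step 1′.** Let $Opt_{\mathcal L}$ be the optimum using only listed facilities.

**Lemma 4.** *For linear costs, $\mathbb E[Opt_{\mathcal L}]\le49D\cdot Opt$.*

*Proof.* Fix a location $i$ and a scale $\kappa$. Call a nonempty subset $\tau$ of a group *light* if $\sum_{s\in\tau}c_{is}\le\kappa/D$. Since $\min\{1,1/x\}\ge e^{-x}$, a sample from that group contains a given light $\tau$ with probability at least $e^{-L}$.

Conditioned on this event, the sample has expected cost at most $o_i+\kappa/D+\kappa\le3\kappa$. It is therefore listed with conditional probability at least $1/2$. There are at most $2k^2m2^k$ triples $(i,\kappa,\tau)$. By a union bound, with probability at least $1-1/k$, every light set is contained in a listed sample of its location and scale.

Suppose this happens, and consider an optimal facility $(i,\sigma)$. The least power of two $\kappa\ge f_i(\sigma)$ is a scale, as witnessed by the most expensive service in $\sigma$. Fewer than $D$ services of $\sigma$ have $c_{is}>\kappa/D$. Serve these by single-service facilities.

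Within each group, pack the remaining services greedily into light sets, so that any two consecutive sets have total installation cost above $\kappa/D$. This produces at most $2D+D$ light sets over all groups. Thus $(i,\sigma)$ can be replaced by at most $4D$ listed facilities at $i$, each of cost at most $6\kappa\le12f_i(\sigma)$. Connecting costs grow by a factor of at most $4D$, so $Opt_{\mathcal L}\le48D\cdot Opt$.

In the remaining case, which has probability at most $1/k$, the single-service facilities give $Opt_{\mathcal L}\le k\cdot Opt$. □

In an iteration of Step 1′, the selected variables sum to less than $1$. Hence their prices are positive, and the iteration costs at most $2\eta$. For a selected variable $x$ of price $\pi$, the quantity $x+1/|\mathcal L|$ is multiplied by $1+\eta/\pi\ge2^{\eta/\pi}$. This quantity starts at $1/|\mathcal L|$ and never exceeds $4$. So the values of $\eta$, over all iterations that select $x$, sum to at most $\pi\log(4|\mathcal L|)$.

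Every iteration selects a variable whose price is paid by a fixed optimal listed solution. The fractional cost is therefore at most $2\log(4|\mathcal L|)\,Opt_{\mathcal L}$. By Lemma 4, its expectation is $O(DL\cdot Opt)$.

Each iteration also doubles $x+1/|\mathcal L|$ for some variable, so a request needs at most $2|\mathcal L|\log(4|\mathcal L|)$ iterations. The analysis of Steps 2 and 3 is unchanged, and we obtain the following.

**Theorem 4.** (Polynomial-time Upper Bound) *For linear costs, non-metric OMCFL has a randomized polynomial-time algorithm with competitive ratio*
$$O\Big(\big(\sqrt{k\log(mk)}+\log(mk)\big)\log(nk)\Big).$$
*For $k\le m^{O(1)}$, this is $O(\Lambda\log(nk))$.*

## 7 CONCLUDING REMARKS & FUTURE WORK

In the ranges of Theorems 1(a) and 2, fixing services at opening changes the optimal ratio from $\log m\log(nk)$ to $(\sqrt{k\log m}+\log m)\log(nk)$. In these ranges, the guarantee for OFL-SIC carries over to OMCFL exactly when $k=O(\log m)$. In the range of Theorem 1(a), identical linear costs are already as hard as arbitrary monotone subadditive costs.

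One gap remains for algorithms of unlimited running time. When $k$, $m$, and $n$ are polynomially related and $k\le n$, Theorems 1(b) and 3 differ by a factor of $\sqrt{\log n}$. The restriction on $k$ in Theorem 1(a) comes from the length of the code. A linear code of polynomial length that decodes every message from each part of a partition into constant-size parts, as in (4), would extend it to $k=n^{\Omega(1)}$.

We also leave open the exact ratio when $n$ is superpolynomial in $m$, and whether Theorem 3 can be made efficient under suitable oracle access to the costs.
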